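# Two cones and a parallelogram: A short proof of the error bound for copunctal point estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Xu, Wang and Pananjady estimate a person's copunctal point by intersecting error cones around the major axes of estimated color discrimination ellipses. Their main theorem bounds the error of this estimate by the errors in the underlying metrics. We give a short, self-contained proof of their inequality, with its unspecified universal constant equal to 1. The proof cites no perturbation theorem, computes no vertices of the intersection, and has no case analysis. Read literally, the original statement is false, so we prove it with two corrections to the angles in its assumption. Counterexamples show that neither correction can be dropped for any estimator, and that the constant in the corrected assumption is the smallest possible.

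## 1. Introduction

The colors that a person cannot tell apart from a given reference color form an ellipse in the chromaticity plane. In the model of Chen et al. (2024a), the major axes of these ellipses pass through one point, the person's *copunctal point*. Measured ellipses are noisy, so Chen et al. widen each estimated axis into a cone and report a point common to all the cones. Their main result (Theorem 3.2 there) says that the resulting error is controlled by the best pair of reference colors.

A proof must show that each cone contains the copunctal point, and that two cones have a small intersection. The second task looks like a trigonometric computation on a polygon whose shape depends on the configuration. We avoid that computation by describing each cone through its slopes relative to the line joining the two reference colors. Adding two inequalities then places the intersection in a parallelogram of the required size.

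### 1.1. Our contributions and organization

We recall the model in Section 2, state the theorem in Section 3, and prove it in Section 4. The conclusion is the inequality of Chen et al. with $c=1$, and it applies to every output of their algorithm.

The hypothesis differs from the printed one in two ways. The cone angle in the assumption carries the factor $2\pi$ that already appears in their conclusion, and deviation angles are measured toward the other reference color. Appendix A shows that the theorem fails without either change, so the printed statement cannot be proved verbatim.

### 1.2. Related work

The model, the estimator and the form of the bound are due to Chen et al. (2024a). So are the reduction to pairs of cones and the use of coordinates along the line joining two reference colors. Their workshop paper invokes a variant of the Davis–Kahan theorem (Yu et al., 2015) and sets up the geometry, but does not print the diameter computation. We have not been able to consult the later conference version (Chen et al., 2024b), and our comparisons and corrections concern the workshop version only. We know of no other proof.

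Intersecting cones is standard in localization from bearings (Tokekar & Isler, 2012; Gholami et al., 2015). The closest diameter computation we know is that of Peng & Isler (2017). For a symmetric pair of cameras, they find the edges and diagonals of the intersection by the laws of sines and cosines. Approximating the intersection by a parallelogram is a familiar small-angle device in triangulation. Here the parallelogram is a true enclosure, and the angles need not be small.

Lemma 4.1 is a two-dimensional form of the classical $\sin 2\theta$ bound (Davis, 1963; Davis & Kahan, 1970; see Seelmann, 2014, Remark 2.9). We prove it directly from the well-known double-angle representation of a symmetric matrix, which also underlies Mohr's circle.

### 1.3. Notation

We write $a\vee b=\max\{a,b\}$, and use $\|\cdot\|_2$ and $\|\cdot\|_{\rm op}$ for the Euclidean and operator norms. All metrics are real symmetric $2\times2$ matrices. The *gap* of such a matrix is its larger eigenvalue minus its smaller one. A *second eigenvector* is a unit eigenvector for the smaller eigenvalue. Rotation through the angle $\beta$ is denoted by $R(\beta)$.

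## 2. Forward model and problem formulation

There are $N\ge2$ distinct reference colors $z_1,\dots,z_N\in\mathbb R^2$ and an unknown copunctal point $w^\star$. The ellipse at $z_n$ is described by a metric $\Sigma_n^\star$ with positive gap, so that it has a major axis. The model says that $w^\star-z_n$ is a multiple of a second eigenvector of $\Sigma_n^\star$.

We are given estimates $\widehat\Sigma_n$ and error bounds $\tau_n$ with

$$\|\widehat\Sigma_n-\Sigma_n^\star\|_{\rm op}\le\tau_n,\qquad n=1,\dots,N. \tag{1}$$

Let $g_n>0$ be the gap of $\widehat\Sigma_n$, and let $u_n$ be a second eigenvector. As in Chen et al. (2024a, Appendix B), its sign is taken to point toward the copunctal point, meaning that $\langle u_n,w^\star-z_n\rangle\ge0$. The task is to estimate $w^\star$ from the data $(z_n,\widehat\Sigma_n,u_n,\tau_n)_{n=1}^N$.

## 3. The estimator and its guarantee

### 3.1. Error cones

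The error cone of aperture $\omega$ at $z_n$ is

$$\mathcal C_n(\omega)=\{z_n+tR(\beta)u_n:\ t\ge0,\ |\beta|\le\omega/2\}.$$

Algorithm 1 of Chen et al. returns an arbitrary point of $\bigcap_n\mathcal C_n(\tau_n/g_n)$. This set can be empty (Example A.5), so we work with a larger one. Put

$$\alpha_n=\frac{2\pi\tau_n}{g_n},\qquad \mathcal K=\bigcap_{n=1}^N\mathcal C_n(\alpha_n/2).$$

Since $\tau_n/g_n\le\alpha_n/2$, every output of their algorithm lies in $\mathcal K$.

### 3.2. The deterministic error bound

For a pair $i\ne j$, let $\theta_i\in[0,\pi]$ be the angle between $u_i$ and $z_j-z_i$. Likewise, let $\theta_j$ be the angle between $u_j$ and $z_i-z_j$. These *deviation angles* depend on the pair.

**Assumption 3.1.** Every pair $i\neq j$ satisfies $\theta_n+\alpha_n/2\le\pi/2$ for $n\in\{i,j\}$.

With $\theta=\theta_i\vee\theta_j$, the geometric factor of Chen et al. is

$$C_{ij}=\max\left\{\Big(3\vee\frac6{\tan\theta}\Big)(1+\tan^2\theta),\ \frac1{\sin\theta}\right\}.$$

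It is not finite for $\theta\in\{0,\pi/2\}$, and such a pair contributes $+\infty$ to the minimum below.

**Theorem 3.2.** *Suppose that (1) and Assumption 3.1 hold. Then $w^\star\in\mathcal K$, and every $\widehat w\in\mathcal K$ satisfies*

$$\|\widehat w-w^\star\|_2\le\min_{i\ne j}\ C_{ij}\,\|z_i-z_j\|_2\left(\frac{2\pi\tau_i}{g_i}\vee\frac{2\pi\tau_j}{g_j}\right). \tag{2}$$

Chen et al. state (2) with a universal constant $c$ on the right. Their assumption is the same inequality as Assumption 3.1, but its two angles are defined differently.

**The cone angle.** They print $\alpha_n=\tau_n/g_n$, whereas we use the angle $2\pi\tau_n/g_n$ that appears in (2). If the assumption is imposed with $k\tau_n/g_n$ for any $k<2\pi$, no estimator satisfies (2) with any constant $c$ (Example A.2). For the printed value $k=1$, this happens even at arbitrarily small noise (Example A.1).

**The deviation angle.** They use the acute angle between $u_i$ and the line through $z_i$ and $z_j$. This equals our $\theta_i$ when the cones lean toward each other, which we take to be the intended configuration. Taken literally, however, it also admits parallel axes, and then no estimator has bounded error (Example A.3).

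## 4. Proof of the error bound

**Step 1: Each cone contains the copunctal point.**

**Lemma 4.1.** *If (1) holds and $\alpha_n\le\pi$, then $w^\star\in\mathcal C_n(\alpha_n/2)$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and consider the linear map $q(A)=A_{22}-A_{11}-2\mathrm iA_{12}$. A symmetric matrix with gap $g$ and second eigenvector $v$ has the form $A=\lambda I-gvv^\top$. Hence $q(A)=gv^2$, where $v^2$ is the complex square, and $|q(A)|=g\le2\|A\|_{\rm op}$.

Write $w^\star=z_n+tv$, where $t\ge0$ and $v$ is a second eigenvector of $\Sigma_n^\star$ at an angle $\varphi\in[0,\pi/2]$ from $u_n$. Let $s>0$ be the gap of $\Sigma_n^\star$ divided by $g_n$. Applying $q$ to $\widehat\Sigma_n-\Sigma_n^\star$ gives

$$|u_n^2-sv^2|\le 2\tau_n/g_n=\alpha_n/\pi\le1 .$$

The angle between $u_n^2$ and $v^2$ is $2\varphi$. It is less than $\pi/2$, since otherwise the left side would be at least $\sqrt{1+s^2}$. The left side is also at least $\sin2\varphi$, the distance from $u_n^2$ to the line $\mathbb Rv^2$. Therefore $4\varphi/\pi\le\sin2\varphi\le\alpha_n/\pi$, that is, $\varphi\le\alpha_n/4$. ∎

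**Step 2: Two cones meet inside a small parallelogram.**

**Lemma 4.2.** *Let $\theta=\theta_i\vee\theta_j>0$, and let $\omega_n\ge 0$ satisfy $\theta_n+\omega_n/2<\pi/2$ for $n\in\{i,j\}$. Then*

$$\operatorname{diam}\big(\mathcal C_i(\omega_i)\cap\mathcal C_j(\omega_j)\big)\le\rho\,C_{ij}\,\|z_i-z_j\|_2\,(\omega_i\vee\omega_j),\qquad \rho=\max_{n\in\{i,j\}}\frac{\cos\theta_n}{\cos(\theta_n+\omega_n/2)}.$$

*Proof.* After relabeling and applying a similarity, we may assume that $\theta=\theta_i$ and

$$z_i=(0,0),\quad z_j=(1,0),\quad u_i=(\cos\theta,\sin\theta),\quad u_j=(-\cos\theta_j,\sigma\sin\theta_j),$$

where $\sigma\in\{-1,1\}$. Put $t_n=\tan\theta_n$, $\omega=\omega_i\vee\omega_j$ and $\varepsilon=\rho\omega/(2\cos^2\theta)$. If $|\psi-\theta_n|\le\omega_n/2$, then $\cos\psi\ge(\cos\theta_n)/\rho>0$, so

$$|\tan\psi-t_n|=\frac{|\sin(\psi-\theta_n)|}{\cos\psi\,\cos\theta_n}\le\varepsilon .$$

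A point $(x,y)$ of both cones therefore has $0\le x\le1$ and

$$|y-t_ix|\le\varepsilon x,\qquad|\sigma y-t_j(1-x)|\le\varepsilon(1-x).$$

Since $t_ix$ and $t_j(1-x)$ are nonnegative, both inequalities remain true with $|y|$ in place of $y$ and $\sigma y$. Adding them and using the triangle inequality eliminates $|y|$:

$$|(t_i+t_j)x-t_j|\le\varepsilon .$$

Thus $x$ is confined to an interval of length at most $2\varepsilon/\tan\theta$, and $y-t_ix$ is confined to $[-\varepsilon,\varepsilon]$. Because

$$(x,y)=\frac{x}{\cos\theta}\,u_i+(0,\,y-t_ix),$$

the intersection lies in a parallelogram with sides $2\varepsilon/\sin\theta$ and $2\varepsilon$. Using $1\le\sin\theta+\cos\theta$, its diameter is at most

$$\rho\omega\,\frac{1+\sin\theta}{\sin\theta\cos^2\theta}\le\rho\omega\left(\frac2{\cos^2\theta}+\frac1{\sin\theta\cos\theta}\right)\le\rho\omega\left(\frac23+\frac16\right)C_{ij}\le\rho\omega\,C_{ij}.\qquad∎$$

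**Step 3: Proof of Theorem 3.2.** Assumption 3.1 gives $\alpha_n\le\pi$ for every $n$, so $w^\star\in\mathcal K$ by Lemma 4.1. Fix a pair with $0<\theta_i\vee\theta_j<\pi/2$. For $n\in\{i,j\}$, concavity of the cosine on $[0,\pi/2]$ gives

$$\cos(\theta_n+\alpha_n/4)\ge\tfrac12\cos\theta_n+\tfrac12\cos(\theta_n+\alpha_n/2)\ge\tfrac12\cos\theta_n>0 .$$

So Lemma 4.2 applies with $\omega_n=\alpha_n/2$ and $\rho\le2$. Both cones contain $\widehat w$ and $w^\star$, and minimizing over pairs gives (2). ∎

We close with two remarks on other apertures.

First, let $\kappa\in[1/2,1)$. Concavity gives $\cos(\theta_n+\kappa\alpha_n/2)\ge(1-\kappa)\cos\theta_n$, so every point of $\bigcap_n\mathcal C_n(\kappa\alpha_n)$ satisfies (2) with the constant $c=\kappa/(1-\kappa)$. No constant works at $\kappa=1$ (Example A.4).

Second, Lemma 4.2 shows what survives with the printed angle $\omega_n=\tau_n/g_n$. Suppose that two such cones lean toward each other, contain $w^\star$, and satisfy the printed assumption strictly. Then the bound for that pair holds for every output of Algorithm 1, with $c=\rho/(2\pi)$. The printed assumption does not keep $\rho$ bounded.

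## A. Why the corrections are necessary

In every example,

$$N=2,\quad z_1=(0,0),\quad z_2=(1,0),\quad \tau_1=\tau_2=\tau,\quad \widehat\Sigma_n=2I-u_nu_n^\top,$$

so that $g_n=1$. Let $v_n$ be the unit vector from $z_n$ toward $w^\star$. Unless stated otherwise, $\Sigma_n^\star=2I-v_nv_n^\top$, and then $\|\widehat\Sigma_n-\Sigma_n^\star\|_{\rm op}$ is the sine of the angle between $u_n$ and $v_n$. All the metrics are positive definite, and $\langle u_n,v_n\rangle>0$ throughout. The *symmetric configuration* with angle $\theta$ has $u_1=(\cos\theta,\sin\theta)$ and $u_2=(-\cos\theta,\sin\theta)$.

In Examples A.1–A.3, the data are fixed and the right side of (2) is finite, while $w^\star$ ranges over an unbounded set. Hence no function of the data satisfies (2), whatever constant is inserted.

**Example A.1 (The printed statement fails at arbitrarily small noise).** Fix $0<\tau\le1$ and take the symmetric configuration with $\theta=\pi/2-\tau/2$. The printed assumption holds. For every $H\ge\frac12\tan\theta$, the choice $w^\star=(1/2,H)$ makes the angle between $u_n$ and $v_n$ less than $\tau/2$. So (1) holds, and $w^\star$ even lies in both cones of Algorithm 1.

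**Example A.2 (The factor $2\pi$ cannot be lowered).** Let $0<k<2\pi$, and choose $\tau$ with $1/2<\tau<\min\{1,\pi/k\}$. Take the symmetric configuration with $\theta=\pi/2-k\tau/2\in(0,\pi/2)$. Assumption 3.1 then holds with $k\tau_n/g_n$ in place of $\alpha_n$. For any $H>0$, set

$$w^\star=(1/2,H),\qquad\Sigma_n^\star=\tfrac32I-(\tau-\tfrac12)\,v_nv_n^\top .$$

Since $\|\widehat\Sigma_n-\frac32I\|_{\rm op}=\frac12$, the triangle inequality gives (1).

**Example A.3 (Acute angles between lines do not suffice).** Let $u_1=u_2=(1,1)/\sqrt2$ and $0<\tau\le1/4$. Both axes make the acute angle $\pi/4$ with the line through $z_1$ and $z_2$, and $\pi/4+\alpha_n/2\le\pi/2$. For $w^\star=Hu_1$ we have $v_1=u_1$, and $v_2\to u_2$ as $H\to\infty$. So (1) holds for all large $H$.

**Example A.4 (Cones of aperture $\alpha_n$ are too wide).** Take the symmetric configuration with $\theta=\pi/4$, $\tau=1/4$ and $w^\star=(1/2,1/2)$. Both (1) and Assumption 3.1 hold, but $\mathcal C_1(\alpha_1)\cap\mathcal C_2(\alpha_2)=[0,1]\times[0,\infty)$ is unbounded.

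**Example A.5 (Cones of aperture $\tau_n/g_n$ can be disjoint).** Let $\tau=1/4$, $w^\star=(1/2,0)$ and $u_1=-u_2=(\cos\tau,\sin\tau)$. Both (1) and Assumption 3.1 hold. Apart from their distinct vertices, $\mathcal C_1(\tau)$ lies strictly above the horizontal axis and $\mathcal C_2(\tau)$ lies strictly below it.
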